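\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\uf}{\underline f}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}

\begin{document}

\title[Consensus near the global minimizer]{A short convergence proof for\\ mean-field consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that mean-field consensus-based optimization converges exponentially fast to a Dirac mass near the global minimizer. One symmetrized inequality yields the concentration theorem of Carrillo, Choi, Totzeck and Tse with its original constants. The same inequality yields their approximation theorem for a fixed initial law when the cost is convex near its minimizer. A second argument replaces convexity by a condition on the initial law. An example shows that without some such condition their rule for choosing the parameters fails.
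\end{abstract}

\maketitle

\section{Introduction}

Consensus-based optimization, introduced in \cite{PTTM}, minimizes a cost function $f\colon\R^d\to\R$ without using its derivatives. A swarm of agents drifts towards a weighted average that favors low costs, and each agent is perturbed by noise proportional to its distance from that average. In the mean-field description, a typical agent solves
\begin{equation}\label{eq:sde}
 dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,dW_t,\qquad \rho_t=\law(X_t),
\end{equation}
where $W$ is a Brownian motion in $\R^d$, $\lambda>0$, $\sigma\ge0$, and
\[
 m_t=\frac1{z_t}\int x\,w\,d\rho_t,\qquad z_t=\int w\,d\rho_t,\qquad w=e^{-\alpha(f-\uf)}\in(0,1].
\]
Here $\alpha>0$ and $\uf=\inf f$. Our statements apply to any solution for which $t\mapsto\rho_t$ is continuous in the Wasserstein space $(\mathcal P_2(\R^d),W_2)$. Existence is a separate question, treated in \cite[Section~3]{CCTT}. We write
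\[
 E_t=\int x\,d\rho_t,\qquad V_t=\frac12\int|x-E_t|^2\,d\rho_t .
\]

The method is motivated by the Laplace principle. If a global minimizer $x_*$ of a continuous $f$ lies in $\supp\rho_0$, then $z_0\ge e^{-\alpha\delta}\rho_0(\{f<\uf+\delta\})>0$ for every $\delta>0$, and so
\begin{equation}\label{eq:laplace}
 z_0=e^{-o(\alpha)}\qquad\text{as }\alpha\to\infty .
\end{equation}

The main result of Carrillo, Choi, Totzeck and Tse \cite{CCTT} has two parts. Let $c_f,c_0$ be the constants of Assumption~\ref{ass:f} below, and put $b_0=e^{-\alpha\uf}z_0$ and $b_1=2\alpha e^{-2\alpha\uf}(c_0\sigma^2+2\lambda c_f)$. Their Theorem~4.1 states that $V_t$ decays exponentially and that $E_t,m_t$ tend to a point $\tilde x$, provided that
\begin{equation}\label{eq:old}
 b_1<\tfrac34,\qquad 2\lambda b_0^2-V_0-2d\sigma^2b_0e^{-\alpha\uf}\ge0 .
\end{equation}
Their Theorem~4.2 states that consensus is reached arbitrarily close to $x_*$ for large $\alpha$ and suitable $(\lambda,\sigma)$. Its proof takes any $(\lambda,\sigma)$ with
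\begin{equation}\label{eq:rule}
 2\lambda b_0^2-V_0-2d\sigma^2b_0\ge0
\end{equation}
and applies Theorem~4.1 with $\alpha$ large. This step has a gap. Indeed, \eqref{eq:old} forces
\[
 2\alpha c_fV_0\le4\alpha c_f\lambda b_0^2\le b_1<\tfrac34,
\]
so $\alpha$ cannot tend to infinity once a law $\rho_0$ with $V_0>0$ is fixed.

This restriction was pointed out by Fornasier, Klock and Riedl \cite[Section~2.1]{FKR}. It is also present in the version of the argument given by Carrillo, Jin, Li and Zhu \cite[Theorem~3.1]{CJLZ} for componentwise noise. A fixed initial law is handled in \cite{FKR}, for nonsmooth costs and $0<d\sigma^2<2\lambda$, by combining the evolution of $W_2(\rho_t,\delta_{x_*})$, a quantitative Laplace principle and a mollifier estimate for the mass near $x_*$; see also \cite{FS}. That method stops at a finite time and does not produce a limit $\delta_{\tilde x}$. Convergence as $t\to\infty$ is known for modified models with nonvanishing noise \cite{BDP,FHKM}. Both of these papers describe it as unresolved for \eqref{eq:sde} unless $\rho_0$ is well prepared.

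In Section~\ref{sec:main} we keep the two quantities $V_t$ and $z_t$ used in \cite{CCTT}, and bound the derivative of $z_t^2$ by an integral over pairs of agents. A pair lying in a region where $f$ is convex makes a drift contribution of the good sign. If this region is a neighborhood of $x_*$, every other pair has an exponentially small weight, which \eqref{eq:laplace} absorbs. Both parts of the result then follow from a single lemma. There is no need to track the mass near $x_*$, to estimate $|m_t-x_*|$, or to choose a time horizon. For the concentration theorem alone, this only shortens the arguments of \cite{CCTT,CJLZ}. The main gain is that the approximation theorem becomes a corollary of a few lines.

Let us be precise about the scope. We recover \cite[Theorem~4.1]{CCTT} in full, together with the bound on $f(\tilde x)$ that the argument of \cite{CCTT} gives whenever \eqref{eq:old} holds. We prove the conclusion of \cite[Theorem~4.2]{CCTT}, for all parameters satisfying \eqref{eq:rule}, under either one of two conditions that do not appear in its statement:
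\begin{enumerate}
 \item[(a)] $f$ is convex near $x_*$, which holds for instance if $\nabla^2f(x_*)$ is invertible;
 \item[(b)] $\supp\rho_0$ is bounded and contains $x_*$ in its interior.
\end{enumerate}
Case (b) is treated in Section~\ref{sec:degenerate}. That section ends with an example in which neither condition holds and, for every $\alpha$, some parameters satisfying \eqref{eq:rule} lead to a consensus point bounded away from $x_*$. Thus the claim made in the proof of \cite[Theorem~4.2]{CCTT} is false without a further condition. We do not decide whether some other choice of $(\lambda,\sigma)$ always succeeds when both (a) and (b) fail.

\section{Long Time Behavior and the Consensus Point}\label{sec:main}

We work under the hypotheses of \cite[Assumption~4.1 and Lemma~4.1]{CCTT}.

\begin{assumption}\label{ass:f}
The function $f\in\mathcal C^2(\R^d)$ satisfies $\uf>0$, $\|\nabla^2f\|_\infty\le c_f$ and $\Delta f\le c_0+c_1|\nabla f|^2$, with constants $c_f>0$ and $c_0,c_1\ge0$. Moreover, $\alpha\ge c_1$.
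\end{assumption}

One may always take $c_0=dc_f$ and $c_1=0$. Taylor's formula at the point $x-\nabla f(x)/c_f$ gives $|\nabla f|^2\le2c_f(f-\uf)$. Hence $w$ has bounded first and second derivatives, and we may take expectations in It\^o's formula for $w(X_t)$.

\subsection{Decay of the variance}
By It\^o's formula,
\[
 \dot E_t=\lambda(m_t-E_t),\qquad \dot V_t=-2\lambda V_t+\frac{d\sigma^2}2\,\E|X_t-m_t|^2 .
\]
Since $m_t-E_t=\int(x-E_t)(w/z_t-1)\,d\rho_t$ and $w^2\le w$, the Cauchy--Schwarz inequality gives $|m_t-E_t|^2\le2V_t(1/z_t-1)$. Therefore
\begin{equation}\label{eq:var}
 \E|X_t-m_t|^2=2V_t+|m_t-E_t|^2\le\frac{2V_t}{z_t},\qquad
 \dot V_t\le-\Big(2\lambda-\frac{d\sigma^2}{z_t}\Big)V_t .
\end{equation}

It remains to bound $z_t$ from below. Call a number $\gamma\ge0$ \emph{admissible} if
\[
 (\nabla f(x)-\nabla f(y))\cdot(x-y)\ge0\qquad\text{whenever } f(x),f(y)<\uf+\gamma .
\]
The value $\gamma=0$ is admissible for every $f$, because the condition is then empty.

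\begin{lemma}\label{lem:z}
Under Assumption~\ref{ass:f}, for every admissible $\gamma$,
\[
 \frac d{dt}z_t^2\ge-\beta V_t,\qquad\text{where}\quad\beta=2\alpha\big(c_0\sigma^2+2\lambda c_fe^{-\alpha\gamma}\big).
\]
\end{lemma}

\begin{proof}
We have $\nabla w=-\alpha w\nabla f$ and $\Delta w=(\alpha^2|\nabla f|^2-\alpha\Delta f)w\ge-\alpha c_0w$. It\^o's formula gives
\[
 \dot z_t\ge\alpha\int g(x)\cdot(x-m_t)\,w(x)\,d\rho_t(x),\qquad g(x)=\lambda\nabla f(x)-\frac{c_0\sigma^2}2(x-m_t).
\]
Multiply by $2z_t$, insert $z_t(x-m_t)=\int(x-y)w(y)\,d\rho_t(y)$, and symmetrize in $x$ and $y$:
\[
 \frac d{dt}z_t^2\ge\alpha\iint(g(x)-g(y))\cdot(x-y)\,w(x)w(y)\,d\rho_t(x)\,d\rho_t(y).
\]
For each pair $(x,y)$, either $(\nabla f(x)-\nabla f(y))\cdot(x-y)\ge0$ or $w(x)w(y)\le e^{-\alpha\gamma}$. In both cases the integrand is at least $-(\lambda c_fe^{-\alpha\gamma}+c_0\sigma^2/2)|x-y|^2$. Finally, $\iint|x-y|^2\,d\rho_t\,d\rho_t=4V_t$.
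\end{proof}

The form of the next statement follows \cite[Theorem~3.1]{CJLZ}. The new ingredient is the factor $e^{-\alpha\gamma}$ in $\beta$.

\begin{theorem}\label{thm:conc}
Let Assumption~\ref{ass:f} hold, let $\gamma$ be admissible, and suppose that
\[
 q:=2\Big(\lambda-\frac{d\sigma^2}{z_0}\Big)>0,\qquad\theta:=\frac{\beta V_0}{qz_0^2}<\frac34 .
\]
Then $V_t\le V_0e^{-qt}$ for all $t\ge0$. There is a point $\tilde x$ such that $|E_t-\tilde x|$, $|m_t-\tilde x|$ and $W_2(\rho_t,\delta_{\tilde x})$ are $O(e^{-qt/2})$, and
\begin{equation}\label{eq:value}
 f(\tilde x)-\uf\le-\frac1\alpha\log z_0-\frac1{2\alpha}\log(1-\theta)\le\frac1\alpha\log\frac2{z_0}.
\end{equation}
\end{theorem}

\begin{proof}
As long as $z_t\ge z_0/2$, estimate \eqref{eq:var} and then Lemma~\ref{lem:z} give
\[
 V_t\le V_0e^{-qt},\qquad z_t^2\ge z_0^2-\beta V_0/q=(1-\theta)z_0^2>z_0^2/4 .
\]
So the continuous function $z_t$ never reaches $z_0/2$, and these bounds hold for all $t$. By \eqref{eq:var}, $\dot E_t=\lambda(m_t-E_t)=O(e^{-qt/2})$. Hence $E_t$ and $m_t$ converge at this rate to a common limit $\tilde x$. So does $\rho_t$, because $W_2^2(\rho_t,\delta_{\tilde x})=2V_t+|E_t-\tilde x|^2$. Since $w$ is bounded and continuous, $w(\tilde x)^2=\lim z_t^2\ge(1-\theta)z_0^2$, which is \eqref{eq:value}.
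\end{proof}

\begin{remark}
The case $\gamma=0$ contains \cite[Theorem~4.1]{CCTT}, with the same rate $q$. Indeed, $b_1=e^{-2\alpha\uf}\beta$, and the second condition in \eqref{eq:old} reads $qb_0^2\ge V_0$. If $V_0>0$, then \eqref{eq:old} gives $q>0$ and $\theta=b_1V_0/(qb_0^2)\le b_1<3/4$. If $V_0=0$, then \eqref{eq:var} shows that $\rho_t$ is a constant Dirac mass. Replacing $\theta$ by $b_1$ in \eqref{eq:value} gives the estimate on $f(\tilde x)$ derived in \cite[Section~4.2]{CCTT}.
\end{remark}

\subsection{Distance to the global minimizer}
We now fix $\rho_0$ and let $\alpha$ grow.

\begin{assumption}\label{ass:min}
The function $f$ has a global minimizer $x_*\in\supp\rho_0$, which is unique in the sense that
\[
 \Gamma(r):=\inf\nolimits_{|x-x_*|\ge r}f(x)-\uf>0\qquad\text{for all }r>0 .
\]
\end{assumption}

This is ordinary uniqueness when $\liminf_{|x|\to\infty}f(x)>\uf$. It is the form in which uniqueness is used in the last step of the proof of \cite[Lemma~4.2]{CCTT}. We allow all parameters with
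\begin{equation}\label{eq:param}
 d\sigma^2\le\lambda e^{-\alpha\uf}.
\end{equation}
These include all solutions of \eqref{eq:rule}, since \eqref{eq:rule} implies $d\sigma^2\le\lambda b_0\le\lambda e^{-\alpha\uf}$.

\begin{theorem}\label{thm:approx}
Let Assumptions~\ref{ass:f} and~\ref{ass:min} hold, and let $f$ be convex on some ball $B_r(x_*)$. For every $\e>0$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all $(\lambda,\sigma)$ satisfying \eqref{eq:param},
\[
 V_t\le V_0e^{-\lambda t}\quad\text{and}\quad W_2(\rho_t,\delta_{\tilde x})=O(e^{-\lambda t/2})\quad\text{for some }\tilde x\in B_\e(x_*).
\]
\end{theorem}

\begin{proof}
The number $\gamma=\Gamma(r)>0$ is admissible, because $\{f<\uf+\gamma\}\subset B_r(x_*)$. By \eqref{eq:laplace} and \eqref{eq:param}, for all large $\alpha$, uniformly in $(\lambda,\sigma)$,
\[
 q\ge\lambda,\qquad
 \theta\le\frac{2\alpha V_0\big(c_0e^{-\alpha\uf}+2c_fe^{-\alpha\gamma}\big)}{z_0^2}<\frac34,\qquad
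 \frac1\alpha\log\frac2{z_0}<\Gamma(\e).
\]
So Theorem~\ref{thm:conc} applies and gives $f(\tilde x)-\uf<\Gamma(\e)$, whence $|\tilde x-x_*|<\e$.
\end{proof}

\begin{remark}
The proof works equally well if \eqref{eq:param} is replaced by $\sigma^2\le c\lambda z_0^2/\alpha$, with a small constant $c=c(d,c_0,V_0)>0$. Suppose that $\rho_0$ has a density bounded away from zero near $x_*$. Integrating $w$ over the ball of radius $\alpha^{-1/2}$ around $x_*$ gives $z_0\ge c'\alpha^{-d/2}$. Then $\sigma^2/\lambda$ need only be polynomially small in $\alpha$, and $f(\tilde x)-\uf=O(\alpha^{-1}\log\alpha)$.
\end{remark}

\section{Degenerate Minima: an Extension and a Counterexample}\label{sec:degenerate}

This section concerns costs that need not be convex near $x_*$. We assume that $\supp\rho_0$ is bounded. After a translation, and a change of time that replaces $\sigma^2$ by $\sigma^2/\lambda$, we have $x_*=0$, $\lambda=1$ and $|X_0|\le D$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

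Variation of constants, used in \cite{BDP} for additive noise, gives
\[
 X_t=y_t+e^{-t}X_0+N_t,\qquad y_t=\int_0^te^{s-t}m_s\,ds,\qquad N_t=\sigma\int_0^te^{s-t}|X_s-m_s|\,dW_s .
\]
The deterministic part satisfies $y_0=0$ and
\begin{equation}\label{eq:y}
 \dot y_t=m_t-y_t=\frac1{z_t}\E\big[(e^{-t}X_0+N_t)\,w(X_t)\big].
\end{equation}
Suppose that $\zeta>0$ and $d\sigma^2\le\zeta\le z_s$ for all $s\le t$. Then \eqref{eq:var} and the It\^o isometry give
\begin{equation}\label{eq:N}
 V_t\le V_0e^{-t},\qquad\|N_t\|_2^2\le d\sigma^2\int_0^te^{2(s-t)}\frac{2V_s}\zeta\,ds\le\frac{d\sigma^2}\zeta D^2e^{-t}.
\end{equation}

\subsection{Initial laws that surround the minimizer}
The next result applies, for example, to the uniform law on a box with $x_*$ in its interior. The bound on $|m_t|$ in Step~2 is the splitting behind the quantitative Laplace principle of \cite{FKR}.

\begin{theorem}\label{thm:interior}
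Let Assumptions~\ref{ass:f} and~\ref{ass:min} hold. If $\supp\rho_0$ is bounded and contains $x_*$ in its interior, then the conclusion of Theorem~\ref{thm:approx} holds.
\end{theorem}

\begin{proof}
Choose $r>0$ with $\{|x|\le r\}\subset\supp\rho_0$. We may assume that $c_f\e^2<\uf$. Fix $T,a,\delta>0$, in this order, such that
\[
 4De^{-T/2}<\e/2,\qquad a=\min\{re^{-T},\e/2\},\qquad 2c_f\delta^2<\min\{\Gamma(a/2),\uf/2\}.
\]
By compactness, $p:=\inf_{|x|\le r}\rho_0(B_\delta(x))>0$. None of these constants depends on $\alpha$ or $\sigma$, and below $\alpha$ is large in terms of them. Put $\zeta=e^{-\alpha\uf/2}$, so that $d\sigma^2\le\zeta^2$ by \eqref{eq:param} and $z_0>\zeta$ by \eqref{eq:laplace}. Let $I$ be the closed interval of all $t\ge0$ such that $z_s\ge\zeta$ for $s\le t$.

\emph{Step 1: The displacement is integrable.} For $t\in I$, estimate \eqref{eq:N} gives $\|N_t\|_2^2\le\zeta D^2e^{-t}$. Hence $\|X_t-y_t\|_2\le2De^{-t/2}$. By \eqref{eq:y} and the Cauchy--Schwarz inequality,
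\[
 |\dot y_t|\le De^{-t}+\|N_t\|_2/\sqrt{z_t}\le2De^{-t/2}.
\]
Thus $|y_t-y_s|\le4D(e^{-s/2}-e^{-t/2})$, and
\begin{equation}\label{eq:tail}
 \|X_t-y_s\|_2\le4De^{-s/2}\qquad\text{for } s\le t\text{ in }I .
\end{equation}
In particular, $\E|X_t|\le4D$ on $I$.

\emph{Step 2: Times up to $T$.} Let $t\in I\cap[0,T]$ and suppose that $|y_t|\le a$. Then $|e^ty_t|\le r$. Since $X_t=e^{-t}(X_0+e^ty_t)+N_t$, Chebyshev's inequality gives
\[
 \mathbb P(|X_t|\le2\delta)\ge p-\zeta D^2/\delta^2\ge p/2 .
\]
We use $f(x)-\uf\le c_f|x|^2/2$ to bound $z_t$, and split the integral defining $m_t$ at $|x|=a/2$:
\[
 z_t\ge\frac p2e^{-2\alpha c_f\delta^2}>\zeta,\qquad |m_t|\le\frac a2+\frac{4De^{-\alpha\Gamma(a/2)}}{z_t}<a .
\]
So $\dot y_t=m_t-y_t$ points strictly inwards whenever $|y_t|=a$. It follows that $|y_t|\le a$ and $z_t>\zeta$ throughout $I\cap[0,T]$. By continuity of $z_t$, we get $[0,T]\subset I$.

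\emph{Step 3: Times after $T$.} For $t\ge T$ in $I$, estimate \eqref{eq:tail} gives $\|X_t\|_2\le a+4De^{-T/2}<\e$. Jensen's inequality then yields $z_t\ge e^{-\alpha c_f\e^2/2}>\zeta$. Hence $I=[0,\infty)$, and \eqref{eq:N} gives the decay of $V_t$. By Step~1, $y_t$ has a limit $\tilde x$ with $\|X_t-\tilde x\|_2=O(e^{-t/2})$ and $|\tilde x|\le a+4De^{-T/2}<\e$.
\end{proof}

\subsection{Failure of the original parameter rule}
Let $d=2$, let $\rho_0$ be the uniform law on the union of the segments $[0,1]\times\{0\}$ and $\{0\}\times[0,1]$, and let
\[
 f=2-e^{-h},\qquad h(x)=(x_1-x_2^2)_+^3\,(x_2-x_1^2)_+^3+|x|^{14}.
\]
Then $f$ is bounded and of class $\mathcal C^2$, with bounded Hessian and $\nabla f(0)=0$. Assumptions~\ref{ass:f} and~\ref{ass:min} hold with $c_1=0$ and $x_*=0$. The well-posedness hypotheses of \cite[Theorem~3.1]{CCTT} hold as well.

\begin{proposition}\label{prop:example}
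For these data, every $\alpha,\lambda>0$, and all sufficiently small $\sigma\ge0$, the law $\rho_t$ converges to a Dirac mass $\delta_{\tilde x}$ with $|\tilde x-x_*|>10^{-6}$.
\end{proposition}

\begin{proof}
Take $\lambda=1$. Implied constants may depend on $\alpha$. The weight $w$ is Lipschitz and $w\ge e^{-\alpha}$. For small $\sigma$, estimate \eqref{eq:N} with $\zeta=e^{-\alpha}$ therefore gives $\|N_t\|_2=O(\sigma e^{-t/2})$ for all $t$, and \eqref{eq:y} becomes
\[
 \dot y_t=\Phi(t,y_t)+O(\sigma e^{-t/2}),\qquad
 \Phi(t,y)=\frac{\E[e^{-t}X_0\,w(y+e^{-t}X_0)]}{\E[w(y+e^{-t}X_0)]}.
\]
Both $|\Phi(t,\cdot)|$ and the Lipschitz constant of $\Phi(t,\cdot)$ are $O(e^{-t})$. Hence $y_t$ has a limit $\tilde x_\sigma$, and $X_t\to\tilde x_\sigma$ in $L^2$. Gronwall's inequality gives $\tilde x_\sigma=\tilde x_0+O(\sigma)$, so it suffices to treat $\sigma=0$.

In that case, symmetry and uniqueness for the differential equation give $y_t=(u_t,u_t)$, where $u_0=0$ and
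\[
 \dot u=\frac12\,\frac{\int_0^{e^{-t}}v\,w(u+v,u)\,dv}{\int_0^{e^{-t}}w(u+v,u)\,dv}>0 .
\]
Suppose that $0<u\le10^{-6}$ and $t\le1$, and put $x=(u+v,u)$. If $0\le v\le\frac12\sqrt u$, then $x_1-x_2^2$ and $x_2-x_1^2$ are both at least $u/2$, so $h(x)\ge u^6/64$. If $\sqrt u\le v\le\frac32\sqrt u$, then $x_2\le x_1^2$ and $|x|^2\le3u$, so $h(x)\le(3u)^7<u^6/64$.

These two intervals of $v$ have equal length and lie in $[0,e^{-t}]$, and the second carries more weight than the first. So at least half of the total weight lies on $v\ge\frac12\sqrt u$, which gives $\dot u\ge\sqrt u/8$. Since $u_t>0$ for $t>0$, we obtain $\sqrt{u_t}\ge t/16$ as long as $u_t\le10^{-6}$ and $t\le1$. The increasing function $u_t$ therefore passes $10^{-6}$, and $|\tilde x_0|\ge\sqrt2\cdot10^{-6}$.
\end{proof}

For any $\alpha$ and any $\lambda>V_0/(2b_0^2)$, condition \eqref{eq:rule} holds for all small $\sigma>0$. Proposition~\ref{prop:example} thus shows that \eqref{eq:rule} does not force the consensus point towards $x_*$, however large $\alpha$ is. In particular, the additional hypotheses in Theorems~\ref{thm:approx} and~\ref{thm:interior} cannot simply be deleted.

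\begin{thebibliography}{9}

\bibitem{BDP}
P.~Bianchi, R.-A.~Dragomir, and V.~Priser.
\newblock Consensus-based optimization beyond finite-time analysis.
\newblock arXiv:2509.12907, 2025.

\bibitem{CCTT}
J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse.
\newblock An analytical framework for a consensus-based global optimization method.
\newblock arXiv:1602.00220. Statements are numbered as in the arXiv version.

\bibitem{CJLZ}
J.~A.~Carrillo, S.~Jin, L.~Li, and Y.~Zhu.
\newblock A consensus-based global optimization method for high dimensional machine learning problems.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 27:S5, 2021.

\bibitem{FHKM}
M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina.
\newblock From consensus-based optimization to evolution strategies: proof of global convergence.
\newblock arXiv:2602.11677, 2026.

\bibitem{FKR}
M.~Fornasier, T.~Klock, and K.~Riedl.
\newblock Consensus-based optimization methods converge globally.
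\newblock {\em SIAM J. Optim.}, 34(3):2973--3004, 2024. arXiv:2103.15130.

\bibitem{FS}
M.~Fornasier and L.~Sun.
\newblock Regularity and positivity of solutions of the consensus-based optimization equation: unconditional global convergence.
\newblock arXiv:2502.01434, 2025.

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
\newblock A consensus-based model for global optimization and its mean-field limit.
\newblock {\em Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

\end{thebibliography}

\end{document}
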